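# A short proof that evaluating robust flows with adaptive mitigation is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**MSC:** 90B06, 90C35, 90C47, 68Q17

**Keywords:** Adjustable robust optimization, Supply chain, Network interdiction, NP-hardness

## Abstract

Ackermann, Diessel and Krumke measure the robustness of a supply flow by the largest shortage that remains when at most Γ suppliers fail and the residual capacities are used optimally. They proved that computing this quantity, with Γ part of the input, is strongly NP-hard even for unbounded supplier capacities. We give a proof of this theorem in a few lines. It uses the vertex-edge incidence network known from network interdiction, with a nominal flow that gives every demand node one active and one idle supplier. The mitigation problem then has only bounds on single variables, and the remaining shortage is the number of edges spanned by the failed vertices. All demands, arc capacities and nominal flow values in the reduction are 0 or 1.

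## 1. Introduction

When some suppliers in a supply chain fail, the others can often replace part of the lost deliveries. Ackermann et al. (2021) model this by a flow problem with three stages. A planner fixes a nominal flow, an adversary disables some suppliers, and the planner then ships additional material within the capacities left unused. The nominal flow is judged by the demand that is still unmet in the worst case.

Their main complexity result (Theorem 1 in their paper) states that evaluating a given flow in this sense is strongly NP-hard, even if only the arcs have capacities. The purpose of this note is to simplify its proof.

### 1.1. Previous work

The proof of Ackermann et al. (2021) is the only one known to us. It is a reduction from the clique problem in three steps:

1. The unmitigated shortage in a general network with unbounded supplier capacities is rewritten as a sum of positive parts of affine functions.
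2. The clique problem is encoded in such a sum, using the coefficients $3\Gamma$ and $4\Gamma-2$. Vertices of small degree are deleted so that the sum can be realized by a network.
3. A clique is recovered from a possibly fractional solution, by rounding at the threshold $(3\Gamma-2)/(3\Gamma)$ and estimating the number and size of the positive terms.

The third step can be shortened by considering only binary solutions, but this leaves the first two in place.

The network we use instead comes from *network interdiction*, where an attacker removes parts of a network to reduce its maximum flow. Wood (1993) proved strong NP-hardness of that problem by subdividing the edges of a clique instance. The closest earlier result is due to Zenklusen (2008, Theorem 3), who reduces the densest $k$-subgraph problem on planar graphs to interdiction. He turns vertices into removable sources of unlimited supply and edges into sinks of unit demand, joins them by unit-capacity arcs, and observes that the lost flow counts the edges spanned by the removed vertices. Our proof uses exactly this network and this counting idea, and we claim neither as new. Chestnut and Zenklusen (2017) developed the construction further to study approximability.

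### 1.2. Our contribution

We show that this network gives a direct proof of the full theorem of Ackermann et al. In interdiction, the flow is chosen freely after the attack. Here a nominal flow is fixed beforehand and can only be supplemented. For unbounded supplier capacities, the general formula of step 1 could be used to connect the two settings. We avoid that step too, by sending the whole demand of each edge from one of its endpoints. The feasible region of the mitigation problem then becomes a box, and its optimum can be read off.

None of the three steps above is needed, and the only outside result used for the theorem is the NP-hardness of the clique problem. The hard instances are also more restricted than the original ones: their demands, arc capacities and nominal flows are 0 or 1, and each demand node has just two usable arcs.

Section 2 recalls the model. Section 3 proves the theorem and its corollary for the optimization problem. Section 4 collects some further observations.

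## 2. The model

All definitions are those of Ackermann et al. (2021). A network has suppliers $s\in S$ with capacities $C_s\ge 0$ and demand nodes $d\in D$ with demands $b_d\ge0$. Each pair $(s,d)$ is an arc of capacity $c_{s,d}\ge 0$, and we call it *usable* if $c_{s,d}>0$. A *nominal flow* $f$ satisfies, for all $s\in S$ and $d\in D$,

$$\sum_{s'\in S} f_{s',d}=b_d,\qquad \sum_{d'\in D} f_{s,d'}\le C_s,\qquad 0\le f_{s,d}\le c_{s,d}. \tag{1}$$

A *scenario* is a vector $x\in\{0,1\}^S$, where $x_s=1$ means that $s$ fails. The set of scenarios with at most $\Gamma$ failures is denoted by $X(\Gamma)$.

**Definition 1** (Mitigation problem). For a nominal flow $f$ and a scenario $x$, let

$$z^*(x,f):=\max\ \sum_{s\in S}\sum_{d\in D} f'_{s,d} \tag{2a}$$

subject to

$$0\le f'_{s,d}\le (c_{s,d}-f_{s,d})(1-x_s)\qquad\text{for all } s\in S,\ d\in D, \tag{2b}$$

$$\sum_{d\in D} f'_{s,d}\le \Big(C_s-\sum_{d\in D}f_{s,d}\Big)(1-x_s)\qquad\text{for all } s\in S, \tag{2c}$$

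$$\sum_{s\in S} f'_{s,d}\le \sum_{s\in S}x_sf_{s,d}\qquad\text{for all } d\in D. \tag{2d}$$

For unbounded supplier capacities, the constraints involving $C_s$ are dropped. A failed supplier still ships nothing, by (2b).

**Definition 2** (Robustness value and Robust Flow problem). The *unmitigated shortage* of $f$ in scenario $x$ and the *robustness value* of $f$ are

$$U(x,f):=\sum_{s\in S}\sum_{d\in D}x_sf_{s,d}-z^*(x,f),\qquad \rho(f):=-\max_{x\in X(\Gamma)}U(x,f).$$

Given a network and $\Gamma$, the *Robust Flow problem with adaptive mitigation* is to maximize $\rho(f)$ over all nominal flows $f$.

## 3. Hardness

**Definition 3** (Evaluation Problem). The *Flow Robustness Evaluation Problem* takes a network, a nominal flow $f$ and an integer $\Gamma$ as input, and asks for $\rho(f)$.

We reduce from the clique problem: given a simple graph $H=(V,E)$ and an integer $k$ with $2\le k\le |V|$, decide whether $H$ has $k$ pairwise adjacent vertices. This problem is NP-complete (Karp, 1972).

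**Theorem 1** (NP-hardness of the Evaluation Problem). *The Flow Robustness Evaluation Problem is strongly NP-hard, even if all supplier capacities are unbounded. This remains true if, in addition, all demands, arc capacities and nominal flow values lie in $\{0,1\}$ and each demand node has exactly two usable arcs.*

**Proof.** Let $(H,k)$ be a clique instance with $V=\{1,\dots,n\}$. Take $S:=V$, $D:=E$, $\Gamma:=k$ and unbounded supplier capacities. For each edge $e=uv$, always written with $u<v$, put

$$b_e=c_{u,e}=c_{v,e}=f_{u,e}=1.$$

All other arc capacities and flow values are 0. Then $f$ satisfies (1): the node $e$ is served by $u$, with $v$ in reserve.

Fix a scenario $x$. The only arc into $e=uv$ with positive residual capacity is $(v,e)$. Hence the constraints (2b) and (2d) say precisely that

$$0\le f'_{v,e}\le\min\{1-x_v,\;x_u\}=x_u(1-x_v)\qquad\text{for all } e=uv\in E,$$

and that all other variables vanish. The maximum in (2a) is attained with every variable at its upper bound, so

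$$U(x,f)=\sum_{uv\in E}\big(x_u-x_u(1-x_v)\big)=\sum_{uv\in E}x_ux_v. \tag{3}$$

This is the number of edges spanned by the failed vertices. A set of at most $k$ vertices spans at most $\binom k2$ edges, with equality exactly when it is a clique of size $k$. Therefore

$$\rho(f)\le-\binom k2\quad\Longleftrightarrow\quad H\text{ has a clique of size }k.$$

The construction takes polynomial time. All its numbers, including $\Gamma$ and the threshold, are integers of absolute value at most $n^2$, so the hardness is strong. □

The same instances give Corollary 1 of Ackermann et al. (2021).

**Corollary 1** (NP-hardness of the Robust Flow problem). *The Robust Flow problem with adaptive mitigation is strongly NP-hard, even if all supplier capacities are unbounded.*

**Proof.** It suffices to show that the flow $f$ constructed above is optimal. Let $g$ be any nominal flow in that network and let $x$ be a scenario. By (2d), no demand node receives more mitigation than it loses. If $x_u=x_v=1$, the node $e=uv$ loses its entire unit and, by (2b), receives nothing. Thus

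$$U(x,g)\ge\sum_{uv\in E}x_ux_v=U(x,f),$$

and so $\rho(g)\le\rho(f)$. □

The clique problem is W[1]-hard with parameter $k$ (Downey and Fellows, 1995), and our reduction has $\Gamma=k$. Like the original reduction, it therefore shows that both problems are W[1]-hard with parameter $\Gamma$. Ackermann et al. speak of W[1]-completeness in the corresponding remark. Both reductions establish only hardness, and we make no claim about membership in W[1].

## 4. Extensions and outlook

We close with three observations, none of which is needed for the proofs above.

*Finite supplier capacities:* If $C_s\ge\sum_{d}c_{s,d}$, the supplier constraints in (1) and (2c) follow from the arc constraints. The reduction thus works unchanged with $C_s=n$ for every $s$.

*Approximation:* By (3), the worst-case shortage $-\rho(f)$ equals the largest number of edges spanned by $k$ vertices of $H$. Any factor-$\alpha$ estimate of this shortage is therefore a factor-$\alpha$ estimate of the optimal value of the densest $k$-subgraph problem on $H$.

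*One usable arc per demand node:* The number two in Theorem 1 cannot be lowered unless P = NP. Suppose that each demand node has at most one usable arc. A node whose supplier fails receives no mitigation by (2b), and any other node receives none by (2d). Hence $z^*(x,f)=0$, and a worst case is found in polynomial time by disabling the $\min\{\Gamma,|S|\}$ suppliers with the largest nominal outflow. Evaluation thus becomes hard as soon as each demand node has a single reserve supplier.

## References

Ackermann, H., Diessel, E., Krumke, S.O., 2021. Robust flows with adaptive mitigation. EURO J. Comput. Optim. 9, 100002.

Chestnut, S.R., Zenklusen, R., 2017. Hardness and approximation for network flow interdiction. Networks 69 (4), 378–387. arXiv:1511.02486.

Downey, R.G., Fellows, M.R., 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. 141, 109–131.

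Karp, R.M., 1972. Reducibility among combinatorial problems. In: Miller, R.E., Thatcher, J.W. (Eds.), Complexity of Computer Computations. Plenum Press, pp. 85–103.

Wood, R.K., 1993. Deterministic network interdiction. Math. Comput. Model. 17 (2), 1–18.

Zenklusen, R., 2008. Extensions to network flow interdiction on planar graphs. arXiv:0801.1737.
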